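# Complexity Dichotomies for Compliance Checking in $\mathcal{PL}$ over Vocabularies that Share Only Concept Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the policy logic $\mathcal{PL}$ of Bonatti et al., compliance is a subsumption $C\sqsubseteq D$ whose terms are defined in an imported vocabulary. This paper determines which vocabularies keep that problem tractable. The vocabulary is fixed and shares only concept names with the policies. It is otherwise arbitrary, and may use nominals, enumerations and covering axioms.

Four restrictions are considered: a bound on the intervals in each disjunct of $C$, a bound on the disjuncts of $D$, both bounds, and a fixed $D$ with fixed functionality and range axioms. For each restriction, either all of its instantiations are in P or one of them is coNP-complete. The four criteria are variants of one test, which asks whether the square of every finite portion of a model occurs in a model. They are decidable for $\mathcal{SROIQ}$ vocabularies. In the presence of nominals, convexity is neither necessary nor (unless P = NP) sufficient for tractability.

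## 1 Introduction

Under the GDPR, an organization that relies on consent must keep its use of personal data within the limits of that consent. Bonatti, Ioffredo, Petrova, Sauro and Siahaan [5] automate this check with the description logic $\mathcal{PL}$. A business policy $C$ complies with a consent policy $D$ if $C\sqsubseteq D$ is entailed. Purposes, data categories, recipients and locations are defined in a separate *vocabulary*.

The problem is coNP-complete in $\mathcal{PL}$, and polynomial when each disjunct of $C$ has boundedly many interval constraints. The positive result extends to Horn-$\mathcal{SRIQ}$ vocabularies, used as oracles [4, 5]. These are *convex*: if an intersection of concept names entails a union of names, it entails one of them. Conversely, a non-convex vocabulary causes coNP-hardness, provided that its models are closed under disjoint unions [5, Sec. 5.5].

Neither result covers nominals, although they are natural here. A controller is a single legal entity, and the European Union is a finite list of states. Moreover, bounding the intervals is only one possible restriction. In the data markets discussed in [5], the stable part of the query is the licence $D$, while $C$ is arbitrary. So we ask: *for each way of restricting the policies, exactly which vocabularies make compliance tractable?*

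We answer this for four restrictions and for every fixed vocabulary that shares only concept names with the policies. Take a finite set $M$ of elements of a model of the vocabulary, each labelled with its concept names. A *square* of $M$ labels each pair $(a,b)\in M\times M$ with some of the names of $a$, including all those shared with $b$. The *lower* square uses only the shared names, and the *upper* square uses all the names of $a$.

| Restriction | Tractable if, for every $M$, some model contains |
|---|---|
| Boundedly many intervals per disjunct of $C$ | the lower square |
| Boundedly many disjuncts in $D$ | the upper square |
| Both bounds | the lower or the upper square |
| Fixed $D$, fixed functionality and range axioms | some square ($M$ is exempt if the models containing it have bounded size) |

If the condition in a row fails, then the problem is coNP-complete for some choice of the parameters that the row fixes. The contributions are presented as follows.

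- Section 3 defines the four conditions, and shows that a vocabulary can be replaced by finitely many cardinality *profiles*.
- Section 4 proves the lower bounds.
- Section 5 gives the matching algorithms.
- Section 6 derives the classification and proves that its conditions are decidable for $\mathcal{SROIQ}$. It also gives two tractability results in which the vocabulary is part of the input. One of them covers $\mathcal{EL}$ with nominals, under the bound on intervals.

Earlier work is discussed next to the results it concerns.

## 2 Preliminaries on $\mathcal{PL}$

*Simple* $\mathcal{PL}$ concepts are given by
$$C::=A\mid\bot\mid\exists f.[l,u]\mid\exists R.C\mid C\sqcap C,$$
where $A$ is a concept name, $R$ a role name, $f$ a concrete property, and $l,u\in\mathbb N$. A $\mathcal{PL}$ concept is a union of simple concepts, called its *disjuncts*.

An interpretation $\mathcal I$ assigns to $f$ a subset of $\Delta^{\mathcal I}\times\mathbb N$. The *interval constraint* $\exists f.[l,u]$ holds at the elements that have an $f$-value in $[l,u]$. The other constructs have their usual meaning, and unique names are not assumed. A *homomorphism* is a map that preserves concept names, role edges and concrete values. Homomorphisms preserve $\mathcal{PL}$ concepts.

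A $\mathcal{PL}$ knowledge base contains functionality axioms $\mathsf{func}(R)$ and $\mathsf{func}(f)$, range axioms $\mathsf{range}(R,A)$, and inclusion and disjointness axioms over concept names. Following [5], we move the last two kinds into the vocabulary. The remaining functionality and range axioms form a *schema* $\mathcal K$.

A *vocabulary* $\mathcal V$ is a knowledge base with a finite signature, in any logic. We only assume that being a model of $\mathcal V$ is invariant under isomorphism and does not depend on the symbols outside that signature. OWL2-DL ontologies and finite first-order theories are examples. We write $\Sigma$ for the set of concept names of $\mathcal V$.

An *instance* consists of a schema $\mathcal K$ and a query $C\sqsubseteq D$ between $\mathcal{PL}$ concepts, **sharing only concept names with $\mathcal V$**, as in [5]. The problem is to decide whether $\mathcal K\cup\mathcal V\models C\sqsubseteq D$. Up to and including Section 6.1, $\mathcal V$ is fixed.

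## 3 Samples of a Vocabulary

### 3.1 Feasible samples and their squares

A *type* is a subset of $\Sigma$. The type $\mathrm{tp}(a)$ of an element $a$ of an interpretation is the set of names in $\Sigma$ that $a$ satisfies.

**Definition 3.1 (Samples).** A *sample* is a finite nonempty set $M$ with a map $\mathrm{tp}:M\to2^\Sigma$. An *embedding* is an injective map that preserves types exactly. A sample is *feasible* if it embeds into a model of $\mathcal V$. It is *extensible* if it embeds into arbitrarily large feasible samples.

Every finite interpretation is also a sample. A *countermodel* of an instance is a finite model $\mathcal I$ of $\mathcal K$ together with an element $d\in C^{\mathcal I}\setminus D^{\mathcal I}$.

**Lemma 3.2.** $\mathcal K\cup\mathcal V\not\models C\sqsubseteq D$ iff there is a feasible countermodel. In that case there is one with at most $|C|+1$ elements, and with at most $|C|$ edges and values.

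**Proof.** Take a model of $\mathcal K\cup\mathcal V$ in which $d$ satisfies a disjunct of $C$ but not $D$. Keep only $d$ and one witness (an edge with its target, or a value) for each existential restriction and interval constraint of that disjunct. The result is feasible and satisfies $\mathcal K$. It maps homomorphically into the original model, so $D$ is still false at $d$.

Conversely, let a countermodel $\mathcal I$ embed into a model $\mathcal J$ of $\mathcal V$. We may assume that the embedding is an inclusion. In $\mathcal J$, reinterpret as in $\mathcal I$ all the symbols of the instance that are not in $\Sigma$. They do not occur in $\mathcal V$, so the result is a model of $\mathcal K\cup\mathcal V$. The elements of $\mathcal I$ keep their names, successors and values. Hence $d$ satisfies $C$ and not $D$. ∎

**Definition 3.3 (Squares).** A *square* of $M$ is a sample on the set $M\times M$ such that
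$$\mathrm{tp}(a)\cap\mathrm{tp}(b)\subseteq\mathrm{tp}(a,b)\subseteq\mathrm{tp}(a).$$
In the *lower square* the first inclusion is always an equality, and in the *upper square* the second one is. We consider four conditions on $\mathcal V$.

- **(S1)** Every feasible sample has a feasible lower square.
- **(S2)** Every feasible sample has a feasible upper square.
- **(S3)** Every feasible sample has a feasible lower square or a feasible upper square.
- **(S4)** Every extensible sample has a feasible square.

The lower square is the direct product of $M$ with itself. The upper square consists of $|M|$ disjoint copies of $M$. Each of (S1) and (S2) implies (S3), which implies (S4).

**Example 3.4.**

1. $\mathcal V_1=\{\mathsf{Controller}\sqsubseteq\{\mathsf{acme}\}\}$ satisfies (S1). It violates (S2), because upper squares duplicate the controller.
2. $\mathcal V_2=\{\mathsf{Data}\sqsubseteq\mathsf{Sensitive}\sqcup\mathsf{Ordinary}\}$ satisfies (S2). It violates (S1), because a lower square may contain data of neither kind.
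3. $\mathcal V_1\cup\mathcal V_2$ violates (S3), since one sample can cause both failures. It satisfies (S4): for $a\ne b$, put $\mathrm{tp}(a,b)=\mathrm{tp}(a)\setminus\{\mathsf{Controller}\}$.
4. $\{\mathsf{EU}\sqsubseteq\{\mathsf{at}\}\sqcup\{\mathsf{be}\}\}$ is convex, but violates even (S4). Every square of two members of $\mathsf{EU}$ has four of them.
5. $\mathcal V_1\cup\{\mathsf{Controller}\sqsubseteq\mathsf{Public}\sqcup\mathsf{Private}\}$ is not convex, but satisfies (S1). No pair $(a,b)$ with $a\neq b$ is a controller in the lower square of a feasible sample.

### 3.2 Compiling vocabularies into profiles

It is known from the combination of decision procedures that theories sharing only unary predicates interact through the cardinalities of types [16]. Here upper bounds on those cardinalities suffice.

A *profile* is a nonzero function $p:2^\Sigma\to\mathbb N\cup\{\omega\}$. A sample *fits* $p$ if it has at most $p(\tau)$ elements of each type $\tau$. The type $\tau$ is *abundant* if $p(\tau)=\omega$, and *scarce* if $0<p(\tau)<\omega$. A profile with no abundant type is *bounded*.

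**Lemma 3.5.** There are finitely many profiles, called the *profiles of $\mathcal V$*, and an integer $t\ge2$ with the following properties.

(a) A sample is feasible iff it fits a profile of $\mathcal V$.

(b) For each profile $p$ of $\mathcal V$, let $M_p$ have $\min(p(\tau),t)$ elements of each type $\tau$. If a feasible sample contains $M_p$, then it fits $p$, and all its elements outside $M_p$ have abundant types.

**Proof.** Identify a sample with the vector that counts its elements of each type. The infeasible vectors form an upward closed set. By Dickson's lemma [9], every subset of $\mathbb N^r$ has finitely many minimal elements. Let $t\geq2$ exceed all the entries of the minimal infeasible vectors. Then truncating entries at $t$ does not affect feasibility.

Take the feasible vectors with entries at most $t$, replace $t$ with $\omega$, and keep the maximal results. This gives (a).

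All the finite values of these profiles are below $t$. So if $M_p$ fits a profile $p'$ of $\mathcal V$, then $p\le p'$, and $p=p'$ by maximality. Hence a feasible sample containing $M_p$ fits $p$. Since $M_p$ already has $p(\tau)$ elements of each non-abundant type $\tau$, (b) follows. ∎

**Definition 3.6.** A profile $p$ of $\mathcal V$ is

- *Horn* if $\mathrm{tp}(a)\cap\mathrm{tp}(b)$ is abundant for all distinct $a,b\in M_p$;
- *free* if $\mathrm{tp}(a)$ is abundant for all distinct $a,b\in M_p$;
- *tame* if, for all distinct $a,b\in M_p$, some abundant $\tau$ satisfies $\mathrm{tp}(a)\cap\mathrm{tp}(b)\subseteq\tau\subseteq\mathrm{tp}(a)$.

Horn profiles and free profiles are tame. A profile is free iff it has no scarce type or $|M_p|=1$.

**Lemma 3.7.** A profile $p$ of $\mathcal V$ is Horn (free, tame) iff the lower square (the upper square, some square) of $M_p$ is feasible. Moreover:

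1. (S1) holds iff every profile of $\mathcal V$ is Horn.
2. (S2) holds iff every profile of $\mathcal V$ is free.
3. (S3) holds iff every profile of $\mathcal V$ is Horn or free.
4. (S4) holds iff every profile of $\mathcal V$ is tame or bounded.

**Proof.** The diagonal of any square of $M$ is a copy of $M$. By Lemma 3.5(b), a feasible square of $M_p$ has only abundant types off the diagonal. This gives the corresponding property of $p$.

Conversely, let $p$ be Horn (free, tame) and let $M$ fit $p$. Since $t\ge2$, any two distinct elements of $M$ have the types of two distinct elements of $M_p$. So the lower square (the upper square, some square) of $M$ has only abundant types off the diagonal. It therefore fits $p$.

The first claim and items 1–3 follow. For item 4, note also that a sample is extensible iff it fits an unbounded profile of $\mathcal V$. ∎

## 4 Sources of Intractability

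All the symbols introduced in this section are fresh. Inside a concept, a type stands for the intersection of its members, and is omitted if empty. For a sample $N$, let
$$\mathrm{Copy}(N)=\mathop{\sqcap}_{n\in N}\exists P_n.\big(I_n\sqcap\mathrm{tp}(n)\big).$$
The *defects* of $N$ are the concepts $\exists P_n.A$ with $A\in\Sigma\setminus\mathrm{tp}(n)$, and the concepts $\exists P_n.I_{n'}$ with $n\ne n'$.

If $d$ satisfies $\mathrm{Copy}(N)$ and no defect, then any choice of witnesses is an embedding of $N$. Conversely, in a sample containing $N$, the *standard reading* $P_n=\{(d,n)\}$, $I_n=\{n\}$ makes $\mathrm{Copy}(N)$ true at $d$ and all the defects false there.

The first reduction follows the usual pattern for non-convex logics [5, 13]. A lower square can supply the binary choice that it needs.

**Lemma 4.1.** Fix a feasible sample $M$. From a nonempty 3-CNF formula $\varphi$ one can compute in polynomial time simple concepts $C_\varphi,E_1,\dots,E_m$ such that:

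(a) If $\varphi$ is unsatisfiable, then $C_\varphi\sqsubseteq E_1\sqcup\dots\sqcup E_m$ holds in every feasible finite interpretation.

(b) If $\varphi$ is satisfiable and $a\in M$, then the fresh symbols can be interpreted on $M$ so that $a$ satisfies $C_\varphi$ and no $E_j$. All the fresh concept names are nonempty in this interpretation.

(c) Each $E_j$ is an intersection of concepts $\exists f.[0,0]$, $\exists f.[1,1]$ and $\exists P.B$, where $f,P$ are fresh and $B$ is a concept name. Some $E_j$ uses, among the names in $\Sigma$, only those that occur in $M$.

If the lower square of $M$ is infeasible, then these concepts can be chosen without interval constraints.

**Proof.** We first construct a *switch*. This is a simple concept $Y$ with two finite sets $T,F$ of concepts, having two properties.

- In every feasible finite interpretation, each instance of $Y$ satisfies a member of $T\cup F$.
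- There are two interpretations of the fresh symbols on $M$ that make $Y$ true at $a$. Under the first, $a$ satisfies no member of $F$. Under the second, it satisfies no member of $T$.

With intervals, take $Y=\exists f.[0,1]$, $T=\{\exists f.[1,1]\}$ and $F=\{\exists f.[0,0]\}$.

If the lower square $N$ of $M$ is infeasible, take $Y=\mathrm{Copy}(N)$ instead. Each instance of $Y$ in a feasible interpretation then satisfies a defect of $N$. Each projection $\pi:N\to M$ gives an interpretation $P_n=\{(a,\pi(n))\}$, $I_n=\{\pi(n)\}$ that makes $Y$ true at $a$. No defect holds at $a$ under both projections: a name satisfied by both components of $n$ is in $\mathrm{tp}(n)$, and distinct pairs differ in some component. Let $T$ consist of the defects that hold under the first projection, and $F$ of the other defects.

Give each variable $x_i$ its own switch $(Y_i,T_i,F_i)$, and let $C_\varphi$ be the intersection of the $Y_i$. The *refuters* of the literal $x_i$ are the members of $F_i$, and those of $\neg x_i$ are the members of $T_i$. The $E_j$ are all the intersections obtained by choosing a clause and one refuter for each of its literals.

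Suppose that an element of a feasible interpretation satisfies $C_\varphi$ and no $E_j$. Make $x_i$ false iff that element satisfies a member of $F_i$. Then it satisfies a refuter of every false literal, so no clause is false. This proves (a).

For (b), use the first interpretation of the switch for true variables and the second for false ones. For (c), each of $T_i$ and $F_i$ has a member that holds at $a$ under one of the two interpretations. Such a member uses no name of $\Sigma$ that is absent from $M$. ∎

The remaining reductions have a common setup. We fix a profile $p$ of $\mathcal V$ and put $M=M_p$. The concept $C$ includes $\mathrm{Copy}(M)$, and the defects of $M$ are disjuncts of $D$. Every feasible countermodel then contains a copy of $M$, which we identify with $M$. By Lemma 3.5(b), it fits $p$ and its other elements have abundant types.

When we construct a countermodel, we use the standard reading at some $d\in M$, and give an abundant type to every new element. The result fits $p$, so it is feasible. For $a\in M$, let
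$$\mathrm{Away}(a)=(\Sigma\setminus\mathrm{tp}(a))\cup\{I_n\mid n\in M,\ n\ne a\}.$$

The next lemma shows that a scarce type lets one disjunct do the work of many. Miklau and Suciu [14] eliminate unions of tree patterns in a similar spirit, using the descendant axis.

**Lemma 4.2.** Suppose that $p$ has a scarce type and an abundant type. Then, for some $k$, subsumption is coNP-hard with $\mathcal K=\emptyset$ and at most $k$ disjuncts in $D$. If $p$ is not Horn, this holds without interval constraints.

**Proof.** Let $a\in M$ have a scarce type $\tau$. Apply Lemma 4.1 to $M$. If $p$ is not Horn, Lemma 3.7 lets us use the interval-free version. Discard each $E_j$ that mentions a name of $\Sigma$ absent from $M$. Such concepts are empty in all the interpretations that fit $p$, and some $E_j$ remains.

Let $\mathrm{Copy}'(M)$ be $\mathrm{Copy}(M)$ with $C_\varphi$ added to the filler of $P_a$. Define
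$$C=\mathrm{Copy}'(M)\sqcap\mathop{\sqcap}_j\exists R.\Big(\exists S.(J_j\sqcap H\sqcap\tau)\sqcap\mathop{\sqcap}_{i\ne j}\exists S.(J_i\sqcap E_i)\Big).$$
The disjuncts of $D$ are the defects of $M$, the *guards* $\exists R.\exists S.(H\sqcap B)$ for $B\in\mathrm{Away}(a)$, and
$$D_0=\exists R.\mathop{\sqcap}_j\exists S.(J_j\sqcap E_j).$$
Their number does not depend on $\varphi$.

Consider a feasible countermodel. By the guards, the witness of $J_j\sqcap H\sqcap\tau$ has type exactly $\tau$, so it lies in $M$. It satisfies no $I_n$ with $n\ne a$, so it is $a$. If $\varphi$ were unsatisfiable, then $a$ would satisfy some $E_j$. The $j$-th $R$-witness would then make $D_0$ true. Hence $\varphi$ is satisfiable.

Conversely, let $\varphi$ be satisfiable, and start from the interpretation of Lemma 4.1(b). Add new elements $w_j,s_j$ for each $j$, and put
$$R=\{(d,w_j)\}_j,\qquad S=\{(w_j,a)\}_j\cup\{(w_j,s_i)\}_{i\ne j},\qquad H=\{a\},\qquad J_j=\{a,s_j\}.$$
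Give each $s_j$ the values $0$ and $1$ for every concrete property of the switches. Connect it to all of $M$ by every role of the switches. Then $s_j$ satisfies $E_j$ by Lemma 4.1(b,c), so $d$ satisfies $C$.

The defects and guards are false at $d$. The only $S$-successor of $w_j$ in $J_j$ is $a$, which does not satisfy $E_j$. So $D_0$ is false too. ∎

A bounded profile leaves no room for the elements $w_j$ and $s_j$. In that case we use the domain itself as the state set of an automaton.

**Lemma 4.3.** Suppose that $p$ is bounded and $|M_p|\ge2$. Then, for some $k$, subsumption is coNP-hard with $\mathcal K=\emptyset$, no interval constraints, and at most $k$ disjuncts in $D$.

**Proof.** We use the following NP-complete problem [15]. Given triples of Boolean variables, decide whether some assignment makes exactly one entry of each triple true.

Call two elements of $M$ $0$ and $1$. For each variable $y$, consider two bits $y,y'$ and these relations on $\{0,1\}$:
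$$\begin{aligned}
L_y&=\{(0,y),(1,0),(1,1)\}, & N_y&=\{(0,0),(1,0),(y',1)\},\\
B_y&=\{(0,0),(1,1),(y,0)\}, & X_y&=\{(y,0),(y',1)\}, & Z&=\{(0,1),(1,0)\}.
\end{aligned}$$
Let the word $Q_1\cdots Q_r$ consist of a block $L_yN_y$ for each variable, followed by a block $L_xB_yX_yX_zZ$ for each triple $(x,y,z)$. Apply its relations successively to the set $\{0\}$.

- Every relation maps $\{0,1\}$ to $\{0,1\}$, and $L_y$ maps $\{1\}$ to $\{0,1\}$. So if the set contains $1$ after some block, it contains $1$ at the end.
- The block $L_yN_y$ maps $\{0\}$ to $\{0\}$ if $y'\ne y$, and to $\{0,1\}$ otherwise.
- Suppose that $y'\ne y$ for all variables. Then $X_y$ maps each bit $s$ to $s\oplus y$. The block of $(x,y,z)$ maps $\{0\}$ to $\{0,1\}$ if $x=y=1$, and to $\{x\oplus y\oplus z\oplus1\}$ otherwise.

Thus the final set omits $1$ iff $y'\ne y$ for all variables and the bits $y$ form a solution.

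Now regard the relation symbols as roles. Let $C$ be the intersection of $\mathrm{Copy}(M)$ with the following concepts. For each constant pair $(i,j)$ listed above for a role $Q$, take $\exists U.(G_i\sqcap\exists Q.G_j)$. For each variable $y$, take
$$\exists U.\big(G_0\sqcap\exists L_y.(G\sqcap\exists B_y.G_0\sqcap\exists X_y.G_0)\big)\ \sqcap\ \exists U.\big(G\sqcap\exists N_y.G_1\sqcap\exists X_y.G_1\big).$$
The disjuncts of $D$ are:

- the defects of $M$;
- $\exists P_n.G_0$ for $n\ne0$, $\exists P_n.G_1$ for $n\ne1$, and $\exists P_n.G$ for $n\notin\{0,1\}$;
- $D_0=\exists P_0.\exists Q_1.\cdots\exists Q_r.G_1$.

Their number depends only on $M$ and $\Sigma$.

A feasible countermodel has domain $M$, because $p$ is bounded. Hence $G_0=\{0\}$, $G_1=\{1\}$ and $G\subseteq\{0,1\}$. The two witnesses of $G$ for a variable determine bits $y$ and $y'$, and the roles contain the corresponding relations. Since $D_0$ is false, the final set omits $1$, so there is a solution.

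Conversely, given a solution, put $y'=1-y$ and interpret the roles exactly as listed. Let $U=\{d\}\times\{0,1\}$, $G_i=\{i\}$ and $G=\{0,1\}$. This is a countermodel on $M$. ∎

**Lemma 4.4.** Suppose that $p$ is neither tame nor bounded. Then there are a concept $D$ and a schema $\mathcal K$ with two functionality axioms such that subsumption, with only $C$ as input, is coNP-hard.

**Proof.** Choose distinct $a,b\in M$ such that no abundant type lies between $\sigma=\mathrm{tp}(a)\cap\mathrm{tp}(b)$ and $\mathrm{tp}(a)$. Let $\mathcal K=\{\mathsf{func}(F),\mathsf{func}(g)\}$, where $F$ is a role and $g$ a concrete property. The disjuncts of $D$ are the defects of $M$ and the concepts
$$\exists R.(\exists S_1.B_1\sqcap\exists S_2.B_2\sqcap\exists S_3.B_3),\qquad B_1,B_2,B_3\in\mathrm{Away}(a).$$
Let $\varphi$ be a 3-CNF formula over $x_1,\dots,x_n$. For the literal $\ell$ that says $x_i=v$, let $Y_\ell=\sigma\sqcap\exists F.\cdots\exists F.\exists g.[v,v]$, with $i$ occurrences of $F$. Put
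$$C=\mathrm{Copy}(M)\sqcap\mathop{\sqcap}_{\ell_1\vee\ell_2\vee\ell_3\in\varphi}\exists R.(\exists S_1.Y_{\ell_1}\sqcap\exists S_2.Y_{\ell_2}\sqcap\exists S_3.Y_{\ell_3}).$$

In a feasible countermodel, every element $e\ne a$ with $\sigma\subseteq\mathrm{tp}(e)$ satisfies a name in $\mathrm{Away}(a)$. This is clear if $\mathrm{tp}(e)\not\subseteq\mathrm{tp}(a)$. Otherwise $\mathrm{tp}(e)$ is not abundant, so $e\in M$ and $e$ satisfies $I_e$. Since $D$ is false, each clause has a literal $\ell$ such that $a$ satisfies $Y_\ell$. By functionality, no two of these literals are complementary. So $\varphi$ is satisfiable.

Conversely, take a satisfying assignment. Attach to each of $a$ and $b$ an $F$-chain of $n$ new elements. Use $g$ to write the assignment along the chain of $a$, and its complement along the chain of $b$. For each clause add a new $R$-successor of $d$. Its only $S_j$-successor is $a$ if the $j$-th literal is true, and $b$ otherwise. Then $d$ satisfies $C$. Each clause element points to $a$, which satisfies no name in $\mathrm{Away}(a)$. Hence $D$ is false at $d$. ∎

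## 5 Reasoning with Profiles

By Lemmas 3.2 and 3.5, it suffices to decide, for each profile $p$ of $\mathcal V$, whether some countermodel fits $p$. The disjuncts of $C$ can be treated separately, and those containing $\bot$ can be ignored. So we assume that $C$ is simple and does not contain $\bot$.

### 5.1 Folding the business policy

View $C$ as a tree. Its edges are labelled with roles, and its nodes carry concept names and interval constraints. For each axiom $\mathsf{range}(R,A)$, add $A$ to every node entered by an $R$-edge. A *match* is a map from the nodes to an interpretation that respects names, edges and constraints. In a model of $\mathcal K$, an element satisfies $C$ iff some match sends the root to it.

A *folding* is an equivalence $\approx$ on the nodes that is closed under the following rule.

> (F) If $x\approx y$, $\mathsf{func}(R)\in\mathcal K$, and $x',y'$ are $R$-children of $x,y$, then $x'\approx y'$.

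Its *graph* has the equivalence classes as vertices. Each class inherits the names, edges and constraints of its members. For a functional $f$, the constraints on $f$ at a class are replaced by their intersection. We write $\sigma(\xi)$ for the set of names in $\Sigma$ at the class $\xi$.

A *decoration* chooses a type containing $\sigma(\xi)$ for each class $\xi$, and a value in the interval of each constraint. It defines an interpretation on the classes, with these types and values, and with the roles and remaining names given by the graph. This interpretation satisfies $\mathcal K$, and the class of the root satisfies $C$. So a decoration is a countermodel iff $D$ is false at that class.

**Lemma 5.1.** Let $h$ be a match into a countermodel that sends the root to $d$ and is constant on the classes of a folding. Choose types with $\sigma(\xi)\subseteq\tau_\xi\subseteq\mathrm{tp}(h(\xi))$. Then some decoration with the types $\tau_\xi$ is a countermodel.

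**Proof.** For each constraint at $\xi$, choose a value that witnesses it at $h(\xi)$. For a functional property, the unique value lies in all the intersected intervals. Then $h$ is a homomorphism from the decoration to the countermodel, so $D$ is false at the root. ∎

The *candidates* of a class $\xi$ are the elements $a\in M_p$ with $\sigma(\xi)\subseteq\mathrm{tp}(a)$. A class with exactly one candidate is *pinned* to it. The next algorithm extends the normalization of [5] with the identifications forced by $p$.

> **Algorithm 1: Fold($p$).**
> 1. Start with every node in a class of its own.
> 2. While possible, merge two classes that are pinned to the same element, or that rule (F) requires to be merged.
> 3. If some class has no candidate, fail. Otherwise return the graph.

The algorithm runs in polynomial time. A type is *admissible* for a pinned class if it is the type of its candidate. It is admissible for an unpinned class $\xi$ if it is abundant and contains $\sigma(\xi)$. A decoration is admissible if all its types are.

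**Lemma 5.2.** Let $p$ be tame. If Fold($p$) fails, then no countermodel fits $p$. Otherwise:

(a) Some countermodel fits $p$ iff some admissible decoration is a countermodel.

(b) At most $|M_p|$ classes are pinned, and deleting them leaves a forest.

**Proof.** Let $h$ be a match into a model of $\mathcal K$ that fits $p$. We show by induction that $h$ is constant on every class formed by the algorithm.

Merges by (F) preserve this property by functionality. If $h$ is constant on $\xi$, then $h(\xi)$ has the type of a candidate of $\xi$. If $\xi$ is pinned to $a$, then $a$ is the only element of its type in $M_p$, so $p(\mathrm{tp}(a))=1$. Hence two classes pinned to $a$ have the same image. This completes the induction. It also shows that the algorithm cannot fail when $h$ exists.

(a) Distinct pinned classes have distinct candidates, so admissible decorations fit $p$. Conversely, take a countermodel that fits $p$, with a match $h$ sending the root to $d$. For a pinned class $\xi$, the type of $h(\xi)$ is admissible. An unpinned class $\xi$ has a candidate $a$ with the type of $h(\xi)$, and another candidate $b$. Tameness gives an abundant $\tau_\xi$ with
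$$\sigma(\xi)\subseteq\mathrm{tp}(a)\cap\mathrm{tp}(b)\subseteq\tau_\xi\subseteq\mathrm{tp}(h(\xi)).$$
Now apply Lemma 5.1.

(b) The bound on pinned classes is immediate. Merging only shrinks candidate sets, so in a successful run a pinned class stays pinned. Hence an unpinned class was formed by (F) alone. By induction, it either contains just the root, or consists of non-root nodes with the same incoming role and equivalent parents. So it has at most one incoming edge. The least depth of its nodes exceeds that of the parent class, which excludes cycles. ∎

### 5.2 Boundedly many intervals

We use a variant of the interval splitting of [5]. Let $W$ contain $0$, the lower endpoints in $C$, and $u+1$ for each upper endpoint $u$ in $D$. For $v\in\mathbb N$, let $v^-$ be the largest member of $W$ that is at most $v$.

Every interval of $C$ that contains $v$ contains $v^-$. Every interval of $D$ that contains $v^-$ contains $v$. So replacing each value $v$ with $v^-$ preserves countermodels and decorations.

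**Lemma 5.3.** Fix $c$, and let $C$ have at most $c$ interval constraints. Given a folding and a type containing $\sigma(\xi)$ for each class $\xi$, one can decide in polynomial time whether some decoration with those types is a countermodel.

**Proof.** Evaluate $D$ in each of the at most $|W|^c$ decorations with those types and with values in $W$. ∎

**Proposition 5.4.** Fix a Horn profile $p$ and an integer $c$. If $C$ has at most $c$ interval constraints, then one can decide in polynomial time whether some countermodel fits $p$.

**Proof.** Run Fold($p$), and assume that it succeeds. An unpinned class has two candidates, and the intersection of their types is admissible. Since $p$ is Horn, abundant types are closed under intersection. So every class has a least admissible type.

Shrinking types cannot make $D$ true. By Lemma 5.2(a), it suffices to apply Lemma 5.3 to the least admissible types. ∎

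### 5.3 Restricted right-hand sides

Call a subconcept of $D$ a *factor* if it is neither an intersection nor a union. A set of factors *blocks* a simple concept if it contains one of its top-level conjuncts.

**Definition 5.5 (Refutations).** A *refutation* assigns a set $\Gamma(\xi)$ of factors to each class $\xi$, subject to three conditions.

- (R1) The set at the root blocks every disjunct of $D$.
- (R2) If $\exists R.E\in\Gamma(\xi)$ and there is an $R$-edge from $\xi$ to $\eta$, then $\Gamma(\eta)$ blocks $E$.
- (R3) No name at $\xi$ is in $\Gamma(\xi)$, and some admissible type for $\xi$ is disjoint from $\Gamma(\xi)$. Each constraint $\exists f.[l,u]$ at $\xi$ allows a value outside all the intervals that occur with $f$ in $\Gamma(\xi)$.

**Lemma 5.6.** Some admissible decoration is a countermodel iff there is a refutation. If the graph is a tree and $D$ has at most $k$ disjuncts, one may require $|\Gamma(\xi)|\le k$ for all $\xi$.

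**Proof.** Given a refutation, choose types and values as in (R3). By structural induction, using (R2), every member of $\Gamma(\xi)$ is false at $\xi$. By (R1), $D$ is false at the root. Conversely, given an admissible countermodel, let $\Gamma(\xi)$ consist of all the factors that are false at $\xi$.

In a tree, prune these sets from the root downwards. Keep one conjunct for each concept that (R1) or (R2) requires to be blocked. At most $k$ concepts must be blocked at each class, and (R3) is inherited by subsets. ∎

Conditions (R1) and (R3) concern single classes, and (R2) concerns single edges. On a forest they can be solved from the leaves upwards. At each class, retain the sets that satisfy the conditions on that class and are compatible with a retained set at every child. This takes polynomial time when there are polynomially many possible sets.

**Proposition 5.7.** Fix a free profile $p$ and an integer $k$. If $D$ has at most $k$ disjuncts, then one can decide in polynomial time whether some countermodel fits $p$.

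**Proof.** Run Fold($p$), and assume that it succeeds. If $p$ has no scarce type, then no class is pinned and the graph is a tree. By Lemmas 5.2 and 5.6, it suffices to search among the $O(|D|^k)$ sets of at most $k$ factors at each class.

Otherwise $|M_p|=1$, and the graph is a single class with loops. A disjunct that mentions a role without a loop is false. In the other disjuncts, every $\exists R.E$ can be replaced with $E$. After this simplification the loops can be deleted, and the procedure for trees applies. ∎

**Proposition 5.8.** Fix $\mathcal K$, $D$, and a profile $p$ that is tame or bounded. Given $C$, one can decide in polynomial time whether some countermodel fits $p$.

**Proof.** Let $p$ be tame, and run Fold($p$). The number of sets of factors is constant, and so is the number of pinned classes. Try all choices of $\Gamma$ on the pinned classes. By Lemma 5.2(b), each choice leaves a problem on a forest.

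Let $p$ be bounded. Up to isomorphism, constantly many samples fit $p$. Any countermodel on such a sample remains a countermodel after the following changes.

1. Round all values into $W$.
2. Give its full extension to each role and concept name that occurs in none of $\mathcal V$, $\mathcal K$, $D$.
3. For each non-functional $f$ and each element $e$, give $e$ all the $f$-values in $W$, except those in an interval $[l,u]$ such that $\exists f.[l,u]$ occurs in $D$ and is false at $e$.

There are constantly many choices for the remaining roles and names, and for the constraints of $D$ that are false at each element. Each functional concrete property has at most $|W|+1$ choices per element. So polynomially many interpretations need to be checked. ∎

## 6 Classifying General Vocabularies

### 6.1 The four dichotomies

**Theorem 6.1.** Fix a vocabulary $\mathcal V$. Consider the problem $\mathcal K\cup\mathcal V\models C\sqsubseteq D$, where the schema $\mathcal K$ and the query share only concept names with $\mathcal V$. In items 1–3, the input consists of $\mathcal K$, $C$ and $D$.

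1. If (S1) holds, then for every $c$ the problem is in P for queries with at most $c$ interval constraints per disjunct of $C$. Otherwise it is coNP-complete even without interval constraints.
2. If (S2) holds, then for every $k$ the problem is in P for queries with at most $k$ disjuncts in $D$. Otherwise it is coNP-complete for some $k$.
3. If (S3) holds, then for all $c$ and $k$ the problem is in P under both bounds. Otherwise it is coNP-complete for some $k$, even without interval constraints.
4. If (S4) holds, then for all fixed $\mathcal K$ and $D$ the problem is in P. Otherwise it is coNP-complete for some fixed $\mathcal K$ and $D$.

The lower bounds in items 1–3 hold with $\mathcal K=\emptyset$.

**Proof.** For membership in coNP, guess the small countermodel of Lemma 3.2, whose values lie in the intervals of $C$. Check that it fits a profile of $\mathcal V$.

The polynomial bounds follow from Lemma 3.7, by applying Proposition 5.4, 5.7 or 5.8 to each profile.

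If (S1) fails, apply the interval-free version of Lemma 4.1 to a feasible sample with an infeasible lower square. The query $C_\varphi\sqsubseteq\bigsqcup_jE_j$ is entailed iff $\varphi$ is unsatisfiable.

If (S2) fails, some profile $p$ is not free. So it has a scarce type and $|M_p|\ge2$. Apply Lemma 4.2 if $p$ has an abundant type, and Lemma 4.3 otherwise. If (S3) fails, we can choose a $p$ that is also not Horn, and both reductions are then interval-free.

If (S4) fails, some profile is neither tame nor bounded, and Lemma 4.4 applies. ∎

### 6.2 Deciding the conditions

**Theorem 6.2.** The profiles of a $\mathcal{SROIQ}$ vocabulary (without datatypes) are computable. Hence (S1)–(S4) are decidable for such vocabularies.

**Proof.** Call a profile $p$ *valid* if every sample that fits it is feasible. Since $\mathcal V$ is a first-order theory, compactness applies. So $p$ is valid iff some model of $\mathcal V$ has at least $p(\tau)$ elements of each type $\tau$, where $\omega$ means infinitely many.

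Let $T_\tau$ be the Boolean concept that defines the type $\tau$. A finite lower bound is expressed by pairwise distinct fresh individuals in $T_\tau$. Infinity is expressed with a fresh role $r$ and a fresh individual $e$:
$$T_\tau\sqsubseteq\exists r.T_\tau,\qquad\top\sqsubseteq{\le}1\,r^-.\top,\qquad(T_\tau\sqcap\neg\exists r^-.\top)(e).$$
Satisfiability in $\mathcal{SROIQ}$ is decidable [11], so validity and feasibility are decidable.

For $t=2,3,\dots$, list the feasible vectors with entries at most $t$, and replace $t$ with $\omega$. Stop when all the resulting profiles are valid. This happens for some $t$, by the proof of Lemma 3.5. At that point the maximal profiles satisfy Lemma 3.5(a), because the truncation of a feasible vector is feasible. Property (b) follows as before. Lemma 3.7 then reduces each condition to a finite check. ∎

### 6.3 Vocabularies as oracles

In two cases the profiles need not be computed, and the vocabulary can be part of the input.

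**Theorem 6.3.** Let the input consist of $\mathcal V$, a schema and a query, the last two sharing only concept names with $\mathcal V$.

(a) Fix a bound $c$ on the interval constraints per disjunct of $C$. Suppose that the models of $\mathcal V$ are closed under finite direct products. Then subsumption is decidable in polynomial time with an oracle for the consistency of $\mathcal V\cup\mathcal A$ and for its consequences $A(x)$ and $x=y$. Here $\mathcal A$ ranges over finite sets of concept name assertions about fresh individuals.

(b) Fix a bound $k$ on the disjuncts of $D$. Suppose that feasible samples are closed under disjoint unions. Then subsumption is decidable in polynomial time with an oracle for entailments $\mathcal V\models A_1\sqcap\dots\sqcap A_m\sqsubseteq B_1\sqcup\dots\sqcup B_n$ between concept names, where $m,n\ge0$.

**Proof.** (a) Regard the classes as fresh individuals, and let $\mathcal A=\{A(\xi)\mid A\in\sigma(\xi)\}$. Merge two classes whenever (F) requires it or $\mathcal V\cup\mathcal A$ entails their equality, updating $\mathcal A$ each time. By induction, every match $h$ into a feasible countermodel is constant on the classes and yields a model of $\mathcal V\cup\mathcal A$. So if $\mathcal V\cup\mathcal A$ becomes inconsistent, there is no feasible countermodel.

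Otherwise, let $\tau_\xi$ be the set of names in $\Sigma$ entailed for $\xi$ at the end. Then $\sigma(\xi)\subseteq\tau_\xi\subseteq\mathrm{tp}(h(\xi))$ for every such $h$. Choose finitely many models of $\mathcal V\cup\mathcal A$, at least one, that together falsify all the non-entailed facts $A(\xi)$ and $\xi=\eta$. In their product the classes denote distinct elements of types $\tau_\xi$. So every decoration with these types is feasible. Lemmas 5.1 and 5.3 complete the procedure.

(b) A sample is feasible iff each of its types occurs in some model of $\mathcal V$. So a consistent $\mathcal V$ has a single profile, with no scarce types. Use the procedure of Proposition 5.7, folding by (F) alone. The failure test of Fold can be omitted, because (R3) subsumes it.

The vocabulary is then needed only for the test on types in (R3). That test succeeds iff $\mathcal V$ does not entail that the intersection of $\sigma(\xi)$ is subsumed by the union of $\Gamma(\xi)\cap\Sigma$. If $\mathcal V$ is inconsistent, the test always fails and the query is correctly reported as entailed. ∎

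**Corollary 6.4.** With the vocabulary as part of the input, and only concept names shared, subsumption is in P in the following cases:

1. $c$ is fixed and $\mathcal V$ is in $\mathcal{EL}$ extended with $\bot$ and nominals.
2. $k$ is fixed and $\mathcal V$ is in the non-convex logic $\textit{DL-Lite}_{krom}$. The number of intervals is unrestricted.

**Proof.** In the first case the axioms are Horn sentences, so they are preserved by products. The oracle queries reduce to subsumption in the same logic, which is polynomial [2, 12]. In the second case, the disjoint union of two models is a model when the individuals are interpreted in one of them [5, Sec. 2.2]. The oracle queries reduce to knowledge base satisfiability, which is in NL [1]. ∎

### 6.4 Related classification results

When feasible samples are closed under disjoint unions, (S1) says that the satisfiable types are closed under intersection. This is the convexity condition of [5]. Theorem 6.1(1) extends the boundary drawn there to vocabularies without that closure property. Later work [6, 7] enriches the policy language, whereas here the policy language is unchanged and the vocabulary varies.

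The impossibility results on importing ontologies with nominals do not conflict with Theorem 6.3(a). The one in [5, Sec. 5.5] concerns oracle queries about a single individual. The one in [8] relies on importing ontologies with infinity axioms, which $\mathcal{PL}$ cannot express.

Classifying individual ontologies by "all queries are easy or some query is hard" is the approach of Lutz and Wolter [13] to data complexity. Hernich et al. [10] develop it for ontologies invariant under disjoint unions. They note that, without this invariance, a disjunctive ontology such as $\forall x\,A(x)\vee\forall x\,B(x)$ can be tractable. Their setting allows shared roles and arbitrary data, so it is incomparable with the present one, which needs no invariance.

Baader and Rydval [3] relate the convexity of a concrete domain to embeddings of finite parts of its direct square. Condition (S1) is close to their criterion. It ranges over all the models of a vocabulary, however, and so it permits global case distinctions such as the one in Example 3.4(5).

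## 7 Conclusions

For a fixed vocabulary that shares only concept names with the policies, the feasible squares determine the complexity of $\mathcal{PL}$ compliance under each of the four restrictions. Under the usual bound on intervals, Horn axioms may name individual entities without losing tractability. Under a bound on the disjuncts, covering axioms without nominals are tractable, and intervals need not be bounded. An enumeration of just two countries can defeat all four restrictions.

Some questions remain open. In items 2–4 of Theorem 6.1, a failed condition yields one hard value of $k$, or one hard licence. The theorem does not classify each value or licence separately. The reductions use fresh symbols, so they do not settle the case of policies with a fixed set of attributes. Finally, Theorem 6.2 gives no bound on the cost of computing the profiles.
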